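# THE OPTIMAL DEPENDENCE ON NETWORK SIZE IN CONGESTION-AWARE ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online routing in a network with $n$ vertices and $m$ edges. Edge costs are unknown nondecreasing Lipschitz functions of adversarially chosen flows, and are observed with noise along the selected path. The paper that introduced this model obtained regret $\tilde O(mT^{2/3})$ over $T$ time steps and asked whether the dependence on $T$ or on $m$ can be improved. Standard semi-bandit techniques lower the factor $m$ to $n^{2/3}m^{1/3}$.

We show that this standard rate is essentially optimal when parallel edges are allowed, and that it can be beaten by a power of $m/n$ otherwise. Once $T$ exceeds a polynomial in $m/n$, a polynomial-time algorithm has regret $\tilde O(n^{5/6}m^{1/6}T^{2/3})$ on every simple directed graph. If every street is two-way, its regret is $\tilde O(n^{8/9}m^{1/9}T^{2/3})$. The hidden factors do not depend on $T$. We prove lower bounds showing that all of these exponents are optimal.

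## 1 INTRODUCTION

A navigation platform learns how a road responds to traffic only by sending vehicles along it. The paper *Robust Learning for Congestion-Aware Routing*, which we call RLCR, formalized this problem with arbitrary monotone Lipschitz congestion functions and adversarial traffic. Its analysis charges each edge separately, so its regret bound is linear in the number of edges.

Edges cannot all be difficult at once, however. A route contains fewer than $n$ of them. A dense network also has many shortcuts, so a shortest route through it contains few expensive edges. Finally, a monotone function is easier to learn in the range where its values are small. In this paper we turn these observations into an algorithm, and we show that the resulting exponents cannot be improved.

### 1.1 MODEL

We use the model of RLCR. A known directed graph $G=(V,E)$ has at most $n\ge4$ vertices and at most $m\ge 2n$ edges. We write $d=m/n$. The graph is *simple* if it has no loops and at most one edge from any vertex to any other; in that case we take $d\le n$. It is *two-way* if it is simple and contains the reverse of each of its edges.

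Each edge $e$ has an unknown nondecreasing $L$-Lipschitz function $f_e$ with $f_e(0)=0$. On step $t$, an adversary announces a source, a reachable destination, and flows $x_e^t\in[0,X]$. The adversary knows the functions and the past. The algorithm picks $p_t$ from the set $P_t$ of simple source–destination paths, and observes $f_e(x_e^t)+\eta_e^t$ for each $e\in p_t$.

The noise $\eta_e^t$ lies in $[-\beta/2,\beta/2]$ and has mean zero given the past, the request and $p_t$. Within a step it may be arbitrarily correlated across edges. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\sum_{e\in p_t}f_e(x_e^t)-\min_{p\in P_t}\sum_{e\in p}f_e(x_e^t)\Big).$$

The positive parameters $L$ and $\beta$ are known. We first assume that $T$ and $X$ are known too, and remove this assumption in Corollary 1.3. Put $b=\beta/(LX)$ and $\mu=\max(b^2,b^{-4})$. The symbols $O$, $\Omega$ and $\lesssim$ hide only universal constants.

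### 1.2 OUR CONTRIBUTION

Theorem 1.1 of RLCR gives $R_T=O\big(mT^{2/3}\log X\,(\beta\sqrt{\log T}+LX)\big)$. Our results refer to the following table.

| Class of graphs | Upper factor $\Phi$ | Lower factor $\Phi^-$ | $\kappa$ |
|---|---|---|---|
| parallel edges allowed | $n\,d^{1/3}\log d$ | $n\,d^{1/3}$ | $1$ |
| simple | $n\,d^{1/6}\log n$ | $n\,d^{1/6}e^{-O(\sqrt{\log d})}$ | $11/4$ |
| two-way | $n\,d^{1/9}\log d$ | $n\,d^{1/9}$ | $10/3$ |

**Theorem 1.1.** *For every graph in one of the three classes and every $T\ge\mu d^{\kappa}$, Algorithm 1 runs in polynomial time and has regret*

$$R_T=O\big(\Phi\cdot(\beta^2LX)^{1/3}\,T^{2/3}\big).$$

**Theorem 1.2.** *For all $n,m$ as above, each class contains a graph with the following property. For every $T\ge\mu d^4$ and every algorithm, some instance on this graph has*

$$R_T=\Omega\big(\Phi^-\cdot(\beta^2LX)^{1/3}\,T^{2/3}\big).$$

*This holds even if the requests are fixed in advance and all noise samples are independent.*

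**Corollary 1.3.** *There is an algorithm that knows neither $T$ nor $X$ and has regret $O\big(\Phi\cdot(\beta+LX)\,T^{2/3}\big)$ whenever $T\ge d^\kappa$ and $X\ge1$. In the first row of the table, this holds for all $T$.*

The optimal exponent of $m$ is therefore $1/3$, $1/6$ or $1/9$, according to the class. On dense two-way networks, the coefficient of $T^{2/3}$ drops from $n^2$ in RLCR, or $n^{4/3}$ by standard techniques, to $n^{10/9}$ up to a logarithm.

When $m=O(n)$, the first upper bound and the last lower bound agree up to a constant. In that case we remove the logarithms from the bound of RLCR, and no further gain is possible in the worst case. Theorem 1.2 also confirms the conjecture in RLCR that regret $\sqrt T$ is unattainable.

Our improvement concerns regret only. Algorithm 1 solves a minimum-cost flow problem on each step and needs more time and space than the algorithm of RLCR.

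### 1.3 RELATED WORK

**Comparison with contextual and combinatorial bandits.** The exponent $2/3$ is familiar from bandits with a one-dimensional Lipschitz context (Rigollet & Zeevi, 2010; Slivkins, 2014). Chen et al. (2018) and Nika et al. (2020) discretize contexts in combinatorial problems. In our model, one can cut each flow range into intervals of length $\varepsilon$ and use the optimistic analysis of Kveton et al. (2015). For constant $\beta,L,X$ this gives $\tilde O(nT\varepsilon+\sqrt{nmT/\varepsilon})$, and hence $\tilde O(nd^{1/3}T^{2/3})$. We regard this as the bound to beat. The first row of our table only removes its $\log T$ factor, and our main contribution is the other two rows.

Qin & Zhang (2026) obtain regret $\tilde O(\sqrt{nmT\log|\mathcal F|})$ for contextual shortest paths with a finite model class $\mathcal F$. An $\varepsilon$-net of our class has $\log|\mathcal F|$ of order $m/\varepsilon$, so their bound does not improve on the discretization rate here. Chatterjee & Sen (2021) study monotone contextual bandits without a combinatorial action set.

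**Comparison with other routing work.** Gollapudi et al. (2023) learn congestion functions that are linear in the load. Awerbuch & Kleinberg (2004), György et al. (2007) and Maiti et al. (2025) allow adversarial costs, but compete with a single fixed path.

**Techniques that we borrow.** Bucketed underestimates come from RLCR. Weighting a net of monotone staircases, with a dynamic program to do so efficiently, is due to Kotłowski et al. (2016). We choose predictions by the defensive forecasting principle of Vovk et al. (2005), and combine scales in the spirit of Lepski (1990).

Paying for estimation error with a bonus that depends on the sampling probability goes back to Abe & Long (1999) and Foster & Rakhlin (2020). Qin & Zhang (2026) do this over flows. Our bonus corresponds to the square-root potential of Audibert & Bubeck (2009), who also showed how to avoid $\log T$ in confidence radii.

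Lemma A.6 is the classical argument relating degree and diameter. Lemma A.7 uses directed ball carving, as in Seymour (1995) and Bernstein et al. (2022). The lower bounds use the testing argument of Auer et al. (2002) and the networks of Beneš (1964). They also use the sphere method of Behrend (1946) in the way it is used for induced matchings (Ruzsa & Szemerédi, 1978; Alon et al., 2012).

## 2 DESCRIPTION OF THE ALGORITHM

From now on we divide flows by $X$ and costs by $LX$. Thus $L=X=1$, $\beta=b$, and all mean costs lie in $[0,1]$. Let $\Lambda=1+\ln d$, and let $\operatorname{clip}(y;y_0,y_1)$ be the point of $[y_0,y_1]$ nearest to $y$.

### 2.1 INTUITION BEHIND THE ALGORITHM

This subsection is informal and ignores logarithms. Take a two-way network in which all degrees are $d$, and call an edge *heavy* when its cost exceeds a threshold $v$.

Two vertices with a common neighbor are at distance at most $2$. It follows that a shortest path has only about $k=n/(dv)$ heavy edges. Ordinary bucketing handles these at a cost of $(mk^2)^{1/3}T^{2/3}$.

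For the other edges it suffices to learn $\min(f_e,v)$. By monotonicity, describing this function to accuracy $g$ takes about $v/g$ bits instead of $1/g$. The price is that our estimate will sometimes be too high, and an overestimated edge may be avoided forever. We therefore randomize, and discount an edge used with probability $q$ by about $\lambda/\sqrt q$. The expected total discount is $\lambda\sum_e\sqrt{q_e}$, which is only about $\lambda n$ when $q$ is an acyclic flow in a simple graph. The light edges then cost $(n^2mv)^{1/3}T^{2/3}$.

The two costs balance at $v=d^{-2/3}$, where both equal $nd^{1/9}T^{2/3}$. With one-way streets, the bound on heavy edges weakens to $n/\sqrt{dv}$, and the exponent becomes $1/6$.

### 2.2 OUR COST ESTIMATION SCHEME

Each edge has a bucket width $\varepsilon$ and a threshold $v$. There is also a global parameter $\lambda$. Fix an edge and let $x$ be its current flow. The structures below are updated only when the edge is observed.

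**Buckets.** Partition $[0,1]$ into $\lceil1/\varepsilon\rceil$ intervals of length at most $\varepsilon$. Suppose the interval containing $x$ holds $j$ observations, with average $\bar y$. If $j=0$, set $a=0$. Otherwise set

$$a=\operatorname{clip}(\bar y-\varepsilon-r_j;0,1),\qquad r_j=\varepsilon\max\{1,(j_0/j)^{2/3}\},\qquad j_0=\Lambda\beta^2/\varepsilon^2.$$

**Staircases.** The *scales* of the edge are the numbers $g\in\{\varepsilon/2,\varepsilon/4,\dots\}$ with $g\ge\lambda$. An edge with $v=0$ has no scales. For each scale, let $\mathcal H_g$ consist of the functions $h(x)=g\,k_{\lfloor x/g\rfloor}$ given by integers $0\le k_0\le\dots\le k_{\lfloor1/g\rfloor}\le v/g$.

Each $h\in\mathcal H_g$ has two weights $W_h^+$ and $W_h^-$, initially $1$. Let $\phi(y)=\operatorname{clip}(y/g-3;0,1)$. The forecast $z_g$ is a solution $z\in[0,v]$ of

$$\sum_hW_h^+\phi(h(x)-z)=\sum_hW_h^-\phi(z-h(x)).\tag{1}$$

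A solution exists by continuity, since the right side vanishes at $z=0$ and the left side vanishes at $z=v$. On observing $y$, put $\omega=g+\beta/2$, $\zeta=g/(2\omega^2)$ and $\xi=\operatorname{clip}(y-z;-\omega,\omega)$, and update

$$W_h^+\leftarrow W_h^+\big(1+\zeta\xi\,\phi(h(x)-z)\big),\qquad W_h^-\leftarrow W_h^-\big(1-\zeta\xi\,\phi(z-h(x))\big).\tag{2}$$

The weights stay positive because $|\zeta\xi|\le1/2$.

**The estimate.** Start from $u=a$. For each scale $g$, in decreasing order, set

$$u\leftarrow\operatorname{clip}(z_g-6g;\,u,\,u+12g).\tag{3}$$

The final value $u\in[a,1]$ is the estimate for the edge.

### 2.3 DEFINING THE ALGORITHM

For simple graphs put $\theta=1/4$, and for two-way graphs put $\theta=1/3$. A preprocessing step (Lemma A.8) assigns each edge a *rank* $D_e\le d$, which is a power of two and plays the role of a local degree. We set

$$\varepsilon_e=\Big(\frac{\beta^2D_e^{1+\theta}}T\Big)^{1/3},\qquad v_e=D_e^{-2\theta},\qquad\lambda=\sqrt\Lambda\,\Big(\frac{\beta^2d^{1-2\theta}}T\Big)^{1/3}.$$

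When parallel edges are allowed, we instead set $\varepsilon_e=(\beta^2d/T)^{1/3}$, $v_e=0$ and $\lambda=d^{-1/6}(\beta^2/T)^{1/3}$.

The discount is a step-function version of $\lambda/\sqrt q$. Let $\psi(q)=\lambda2^i$ for $q\in(4^{-i-1},4^{-i}]$ and $i=0,1,\dots$, and let $\psi(q)=\lambda$ for $q>1$.

> **Algorithm 1.** On each step $t=1,\dots,T$:
>
> 1. Receive the request and compute the estimate $u_e$ of every edge.
> 2. Among nonnegative unit source–destination flows, find a minimizer $q$ of $\sum_e\int_0^{q_e}(u_e-\psi(y))_+\,dy$ whose support is acyclic.
> 3. Decompose $q$ into simple paths and sample $p_t$, so that $\Pr[e\in p_t]=q_e$.
> 4. For each $e\in p_t$, insert the observation into its bucket and apply (2) at every scale.

The objective in line 2 is separable, convex and piecewise linear, so line 2 is a minimum-cost flow problem. The objective is also nondecreasing in each coordinate. Hence cancelling cycles turns any minimizer into an acyclic one.

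## 3 LOWER BOUNDS

In this section we prove Theorem 1.2. We first reduce it to a packing problem in graphs, and then construct the graphs.

### 3.1 METHODOLOGY

Fix a source $s$ and a destination $s'$. A *$(k,K)$-course* consists of disjoint *bundles* $B_1,\dots,B_k$ of $K$ edges each, together with a set of further edges called *connectors*. It must satisfy two conditions.

* **(a)** Any choice of one edge from each bundle can be completed to a simple $s$–$s'$ path using connectors.
* **(b)** Suppose connectors cost $0$, all edges of $B_i$ have a common cost $\gamma_i\in[0,\frac1{2K}]$, and every other edge costs at least $1/2$. Then every $s$–$s'$ path costs at least $\sum_i\gamma_i$.

**Lemma 3.1.** *Let $K\ge2$. Suppose $G$ has $M$ $(k,K)$-courses whose $Mk$ bundles are pairwise disjoint. If $T\ge MK^4\max(\beta^2,1/\beta)$, then every algorithm has regret $\Omega\big(k(MK)^{1/3}(\beta T)^{2/3}\big)$ on some instance with fixed requests and independent noise.*

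*Proof.* Let $\rho=(T/(\beta^2MK^4))^{1/3}\ge1$, and put

$$I=\lceil8\rho\rceil,\qquad J=\lfloor K/2\rfloor,\qquad\varepsilon=\frac1{2IK},\qquad\tau=\Big\lfloor\frac T{MIJ}\Big\rfloor.$$

We have $8\rho\le I\le9\rho$ and $K/3\le J\le K/2$. The hypothesis $T\ge MK^4/\beta$ gives $MK\rho\le T/8$ and $1/(\rho K)\le\beta$. Consequently

$$\tau\ge1,\qquad\frac1{18}\Big(\frac{\beta^2MK}T\Big)^{1/3}\le\varepsilon\le\frac\beta{16},\qquad\frac{\tau\varepsilon^2}{K\beta^2}\le\frac1{512}.\tag{4}$$

*The functions.* Split $[0,1/2]$ into $I$ intervals of length $K\varepsilon$, numbered $0,\dots,I-1$ from left to right. Split each interval into $K$ cells of length $\varepsilon$, numbered $1,\dots,K$ from right to left.

Independently for each bundle and each interval $i$, draw a uniformly random ordering $e_1,\dots,e_K$ of the bundle. On interval $i$, the function of $e_j$ rises with slope $1$ from $i\varepsilon$ to $(i+1)\varepsilon$ along cell $j$, and is constant on either side. On $[1/2,1]$ it has slope $1$. Edges in no bundle have $f_e(x)=x$. All these functions are admissible, and each $f_e(1)$ is nonrandom and at least $1/2$.

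*The requests.* For each course, each interval $i$, and $j=1,\dots,J$ in this order, run an *epoch* of $\tau$ identical $s$–$s'$ requests. Connectors of the course get flow $0$, and edges outside the course get flow $1$. In each bundle of the course, the flow on $e_1,\dots,e_{j-1}$ is the right endpoint of interval $i$. The flow on its other edges is the left endpoint of cell $j$. Thus $e_j$ costs $i\varepsilon$, and we call it *cheap*. The rest of the bundle costs $(i+1)\varepsilon\le\frac1{2K}$.

Observations of these bundle edges take the two values $i\varepsilon\pm\beta/4$, independently. The larger value has probability $1/2$ for the cheap edge and $1/2+2\varepsilon/\beta$ for the others. The means are correct, and the noise is at most $\beta/4+\varepsilon\le\beta/2$ in absolute value. Other edges are noiseless. The epochs fill at least $T/2$ steps, and on any remaining steps all flows are zero.

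*Splitting the regret.* For an edge $e$ of a bundle $B$, let

$$N_e(p)=|(p\cap B)\setminus\{e\}|+\mathbf 1[p\cap B=\emptyset].$$

Given a path $p$, apply (b) with cost $i\varepsilon$ on the bundles that $p$ meets and $(i+1)\varepsilon$ on those it misses. Restoring the true costs shows that $p$ costs at least $ki\varepsilon+\varepsilon\sum_{e\text{ cheap}}N_e(p)$. By (a), the optimum is at most $ki\varepsilon$. So the regret of $p$ is at least $\varepsilon\sum_{e\text{ cheap}}N_e(p)$.

*One bundle in one epoch.* Fix an epoch and a bundle $B$ of its course. Condition on all other orderings, on $e_1,\dots,e_{j-1}$, and on the history before the epoch. That history and the current request depend on the present ordering only through $e_1,\dots,e_{j-1}$. Hence the cheap edge is uniform on a set $C$ of size $K-j+1\ge\max(2,K/2)$.

Let $\mathbb P_e$ be the law of the epoch when $e$ is cheap. Let $\mathbb P_0$ be the law with the same requests when no edge of $B$ is cheap. Let $\mathcal E_e$ be the event that $\sum_tN_e(p_t)<\tau/4$ over the epoch. On $\mathcal E_e$, edge $e$ is used more than $3\tau/4$ times, and the rest of $B$ is used fewer than $\tau/4$ times in total. These events are therefore disjoint.

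Stop the epoch just before any feedback that would raise the number of observations of $B$ above $2\tau$. This does not affect the events $\mathcal E_e$. Let $n_e$ count the observations of $e$ in the stopped epoch. By the chain rule, the stopped laws satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_e)\le16\varepsilon^2\beta^{-2}\,\mathbb E_0n_e$. Pinsker's inequality, Jensen's inequality and (4) give

$$\frac1{|C|}\sum_{e\in C}\mathbb P_e(\mathcal E_e)\le\frac1{|C|}+\sqrt{\frac{8\varepsilon^2}{\beta^2}\cdot\frac{2\tau}{|C|}}\le\frac12+\frac14.$$

So each bundle contributes expected regret at least $\varepsilon\tau/16$ in each epoch of its course. The total is at least $k\varepsilon T/32$. Some fixed choice of the orderings attains this average, and (4) completes the proof. □

### 3.2 RESULTS

*Proof of Theorem 1.2.* Note that $\mu\ge\max(\beta^2,1/\beta)$. Thus Lemma 3.1 applies to any construction with $MK^4\le d^4$.

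**Parallel edges.** Put $n-1$ bundles of $\lfloor d\rfloor$ parallel edges in series. They form one course, and $k(MK)^{1/3}=\Omega(nd^{1/3})$.

For the other two classes we put copies of a gadget in series, identifying the destination of each copy with the source of the next. Courses concatenate, so $k$ is multiplied by the number of copies while $M$ and $K$ are unchanged.

If $d$ is below any fixed constant, use $\lfloor n/4\rfloor$ two-way four-cycles, each with its source and destination opposite. The two edges leaving the source form a bundle, and the two entering the destination are connectors. This uses at most $2n$ edges and gives the factor $\Omega(n)$.

We may therefore assume that $d$ is large. We build a simple gadget with at most $d$ vertices and use $\lfloor n/d\rfloor$ copies. Together they have at most $n$ vertices and at most $nd=m$ edges.

**Two-way graphs.** Let $w=\lfloor(d/3)^{1/3}\rfloor$ and $k=w^2$. Take the complete two-way graph on hubs $h_0,\dots,h_k$ and groups $A_1,\dots,A_k,A'_1,\dots,A'_k$ of $w$ vertices each. The source is $h_0$ and the destination is $h_k$.

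For each shift $j$ modulo $k$, define a course with bundles $B_i=A_i\times A'_{i+j}$. Its connectors lead from $h_{i-1}$ to $A_i$ and from $A'_{i+j}$ to $h_i$. Here $M=K=w^2$, so $MK^4\le d^4$. The bundles are disjoint and (a) is clear. A path inside the course meets every bundle, and any other path costs at least $1/2=k/(2K)$. This proves (b). The resulting factor is

$$\Omega\big((n/d)\,w^{10/3}\big)=\Omega(nd^{1/9}).$$

**Simple graphs.** Let

$$r=\lceil\sqrt{\ln d}\,\rceil,\qquad\nu=\lfloor d^{3/(4r)}/4\rfloor,\qquad k=\nu^r,\qquad w=\lceil k^{1/3}\rceil.$$

Then $8^{-r}d^{3/4}\le k\le4^{-r}d^{3/4}$. Write $[\nu]=\{1,\dots,\nu\}$. By pigeonhole, there is a set $U\subseteq[\nu]^r$ of vectors of equal Euclidean norm with $|U|\ge k/(r\nu^2)$.

Create a group $A_a$ of $w$ vertices for each $a\in[\nu]^r$, and a group $A'_y$ of $w$ vertices for each $y\in[2\nu]^r$. Add all edges from $A_a$ to $A'_y$ whenever $y-a\in U$.

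We use the following theorem (Beneš, 1964; see Leighton, 1992, Section 3.2). For every power of two $N\ge2$, there is a simple acyclic graph with $O(N\log N)$ vertices and edges, $N$ inputs of in-degree zero and $N$ outputs of out-degree zero, in which every bijection from inputs to outputs is realized by vertex-disjoint paths.

Take such a network with $2^rk<N\le2^{r+1}k$. Replace each of its edges by a directed path of $w$ edges, called a *link*. Assign distinct inputs to the source $s$ and the points $y\in[2\nu]^r$. Assign distinct outputs to the destination $s'$ and the points $a\in[\nu]^r$. Add *access edges* from output $a$ to all of $A_a$, and from all of $A'_y$ to input $y$. For large $d$, the gadget has $O(2^rk^{4/3}\log d)\le d$ vertices.

Each $u\in U$ defines a course. List $[\nu]^r$ as $a_1,\dots,a_k$ in nondecreasing order of $\langle a,u\rangle$, and let $B_i=A_{a_i}\times A'_{a_i+u}$. Route vertex-disjoint paths from $s$ to output $a_1$, and from input $a_i+u$ to output $a_{i+1}$ for each $i$, where $a_{k+1}$ means $s'$. The connectors are these paths and the access edges. Bundles for different $u$ are disjoint, and (a) holds.

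To prove (b), observe that for $j>i$,

$$\|a_j+u-a_i\|^2=\|u\|^2+2\langle a_j-a_i,u\rangle+\|a_j-a_i\|^2>\|u\|^2.$$

So there is no edge from $A_{a_i}$ to $A'_{a_j+u}$ when $j>i$.

A path that uses an unrouted link costs at least $w/2\ge k/(2w^2)\ge\sum_i\gamma_i$. Any other path first reaches output $a_1$. From output $a_i$, it must cross to a group $A'_{a_j+u}$ with $j\le i$ and then continue to output $a_{j+1}$. Its index therefore rises by at most one at a time, and it rises from $i$ to $i+1$ only through $B_i$. Such a path meets every bundle, which proves (b).

Here $K=w^2$ and $ke^{-O(\sqrt{\log d})}\le M\le k$. In particular $MK^4\le d^4$ for large $d$. The resulting factor is at least

$$(n/d)\,k^{14/9}e^{-O(\sqrt{\log d})}=n\,d^{1/6}e^{-O(\sqrt{\log d})}.\qquad\square$$

## 4 CONCLUSION

For long horizons, we have determined the exponents of $T$, $n$ and $m$ in the worst-case regret of congestion-aware routing. Parallel edges, one-way streets and two-way streets lead to three different answers.

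Several questions remain. Our bounds differ by a factor $\log d$ in two of the classes, and by $e^{O(\sqrt{\log d})}\log n$ for simple directed graphs. We have not determined the optimal regret for short horizons. We also do not know whether these rates can be reached with one shortest-path computation per step.

## A PROOF OF THEOREM 1.1

In normalized units, the theorem reads as follows.

**Theorem 1.1.** *If $T\ge d^\kappa\max(\beta^2,\beta^{-4})$, then Algorithm 1 runs in polynomial time and $R_T\lesssim\Phi\,(\beta T)^{2/3}$.*

For simple and two-way graphs, $\kappa=1+7\theta$. In all three classes, the hypothesis on $T$ and the choice of parameters give

$$\varepsilon_e\le\min(1,\beta^2)\le\beta,\qquad\text{and, if }v_e>0,\qquad\max(\varepsilon_e,1/d)\le v_e\le1,\quad\varepsilon_e/\lambda\le d.\tag{5}$$

The first three lemmas concern one edge $e$. We drop the indices $e$ and $t$, and write $c=f_e(x_e^t)$ and $\bar c=\min(c,v)$. The symbol $\sum_{\rm obs}$ denotes a sum over the steps $t\le T$ with $e\in p_t$. The error variables $P,Y,Z,Q$ introduced below are nonnegative. They are defined on every step and are determined before $p_t$ is drawn.

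We begin with the buckets. Their confidence bounds may fail, but the cubes of the failures have a small sum.

**Lemma A.1.** *There are variables $P,Y$ with $a-c\le Y$ and $c-a\le4\varepsilon+P+Y$ on every step, such that*

$$\sum_{\rm obs}P\lesssim\Lambda\beta^2/\varepsilon^2,\qquad\mathbb E\sum_{\rm obs}Y^3\lesssim\beta^2/d.$$

*Proof.* If the current bucket is empty, take $P=1$ and $Y=0$. Otherwise let $\bar\eta_j$ be the average of its $j$ noise samples, and take $P=2(r_j-\varepsilon)$ and $Y=(|\bar\eta_j|-r_j)_+$. The two pointwise inequalities follow from $|\bar y-c|\le\varepsilon+r_j+Y$ and $c\in[0,1]$.

One bucket contributes at most $1+2\varepsilon\sum_{j\le j_0}(j_0/j)^{2/3}\le1+6\varepsilon j_0$ to $\sum_{\rm obs}P$. There are at most $2/\varepsilon$ buckets and $\varepsilon\le\beta^2$, which gives the first sum.

The successive noise samples of a bucket, padded with zeros, form a martingale difference sequence. The Azuma–Hoeffding inequality gives $\Pr[|\bar\eta_j|>y]\le2e^{-2jy^2/\beta^2}$. Put $\rho_j=\max\{j/j_0,(j_0/j)^{1/3}\}\ge1$, so that $jr_j^2/\beta^2=\Lambda\rho_j$. Then

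$$\mathbb E(|\bar\eta_j|-r_j)_+^3\le2e^{-2\Lambda\rho_j}\int_0^\infty3y^2e^{-2jy^2/\beta^2}dy\lesssim\beta^3j^{-3/2}e^{-\Lambda-\rho_j}.$$

Moreover,

$$j^{-3/2}e^{-\rho_j}\le j_0^{-3/2}\rho_j^{9/2}e^{-\rho_j}\lesssim j_0^{-3/2}e^{-j/(2j_0)}.$$

Each value of $j$ occurs on at most one observed step of the bucket. Summing over $j$ bounds its contribution by $O(\beta^3j_0^{-1/2}e^{-\Lambda})=O(\beta^2\varepsilon/d)$. Summing over buckets completes the proof. □

Say that scale $g$ *errs* on a step if $|z_g-\bar c|>6g$. The factor $v$ in the next lemma is the gain from monotonicity.

**Lemma A.2.** *For each scale $g$, we have $\mathbb E\sum_{\rm obs}\mathbf 1[g\text{ errs}]\lesssim\beta^2v\Lambda/g^3$.*

*Proof.* Let $k=\lfloor v/g\rfloor\ge v/(2g)$. Then

$$|\mathcal H_g|=\binom{\lfloor1/g\rfloor+1+k}{k}\le(6\mathrm e/v)^{v/g},$$

so $\ln(2|\mathcal H_g|)\lesssim v\Lambda/g$ by (5). By (1), the update (2) preserves the total weight. Hence no weight ever exceeds $2|\mathcal H_g|$.

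Let $h$ be the staircase with $k_i=\lfloor\min(f_e(ig),v)/g\rfloor$. On every step, $h(x)\le\bar c\le h(x)+2g$. Write $\phi^+=\phi(h(x)-z_g)$ and $\phi^-=\phi(z_g-h(x))$. Consider an observed step, and condition on everything that precedes the observation.

Suppose $\phi^+>0$. Then $c\ge h(x)>z_g+g$, so $\xi\ge\operatorname{clip}(g+\eta;-\omega,\omega)=g+\eta$, and $\mathbb E\xi\ge g$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the expected increase of $\ln W_h^+$ is at least

$$\zeta g\phi^+-\zeta^2\omega^2\phi^+=\frac{g^2}{4\omega^2}\,\phi^+.$$

Suppose $\phi^->0$. Then $\bar c<z_g-g<v$, so $c=\bar c$ and, symmetrically, $\mathbb E\xi\le-g$. The expected increase of $\ln W_h^-$ is at least $g^2\phi^-/(4\omega^2)$.

A weight does not change when the corresponding $\phi^\pm$ is zero. Summing over steps gives

$$\mathbb E\sum_{\rm obs}(\phi^++\phi^-)\le\frac{8\omega^2}{g^2}\ln(2|\mathcal H_g|).$$

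If $g$ errs, then $|z_g-h(x)|>4g$, so $\phi^++\phi^-=1$. Finally, $\omega\le\beta$ by (5). □

We next combine the scales.

**Lemma A.3.** *With $P$ as in Lemma A.1, there is a variable $Q$ such that on every step*

$$u-c\le Q,\qquad c-u\le4\varepsilon+P+Q,\qquad\bar c-u\le24\lambda+P+Q,$$

*and $\mathbb E\sum_{\rm obs}Q^3\lesssim\beta^2(\Lambda^2v+1/d)$.*

*Proof.* Let $Z=12\sum_gg\,\mathbf 1[g\text{ errs}]$ and $Q=Y+Z$. The scales are geometric, so $Z^3\le24^3\sum_gg^3\,\mathbf 1[g\text{ errs}]$. By (5) there are $O(\Lambda)$ scales. The moment bound now follows from Lemmas A.1 and A.2.

If $g$ does not err, then $z_g-6g\le c$, so (3) does not increase $(u-c)_+$. If $g$ errs, the increase is at most $12g$. This proves the first inequality. The second follows from $u\ge a$.

The third is trivial when $v=0$. Otherwise, consider the quantity $(\bar c-u-12g)_+$ after scale $g$ has been processed. We start it at $(\bar c-a-12\varepsilon)_+\le P+Y$. Just before scale $g$ is processed, it equals $(\bar c-u-24g)_+$.

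If $g$ does not err, the new estimate is at least $\min(\bar c-12g,\,u+12g)$, so the quantity does not increase. If $g$ errs, the quantity increases by at most $12g$, because $u$ never decreases. Its final value is thus at most $P+Y+Z$. The last scale, or $\varepsilon$ if there are no scales, is less than $2\lambda$. This proves the third inequality. □

We can now bound the regret in terms of two properties of the graph. Let $S$ be the supremum of $\sum_e\sqrt{q_e}$ over acyclic unit flows between any two vertices. Given lengths $\ell\in[0,1]^E$, call $e$ *heavy* if $\ell_e\ge v_e/2$. Let $H$ be the supremum of $\sum_{e\in p,\ e\text{ heavy}}\varepsilon_e$ over all such $\ell$ and all simple $\ell$-shortest paths $p$.

**Lemma A.4.** *We have*

$$R_T\lesssim T\lambda S+TH+\Lambda\beta^2\sum_e\varepsilon_e^{-2}+\frac{\beta^2}{\lambda^2}\Big(n+\Lambda^2\sum_ev_e\Big).$$

*Proof.* Fix a step. Each summand of the objective in line 2 vanishes near $0$, and we extend it by zero to negative arguments. By the optimality condition for convex minimization, the objective has a subgradient $\ell$ at $q$ such that $q$ minimizes $\langle\ell,\cdot\rangle$ over unit flows. In particular, every path in the decomposition of $q$ is $\ell$-shortest.

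Since $q$ is acyclic, $q_e\le1$. If $q_e=0$, then $\ell_e=0$. Otherwise the definition of $\psi$ gives

$$\Big(u_e-\frac\lambda{\sqrt{q_e}}\Big)_+\le\ell_e\le\Big(u_e-\frac\lambda{2\sqrt{q_e}}\Big)_+.\tag{6}$$

So $\ell\in[0,1]^E$. Let $p^*$ be optimal for the true costs. Since $\langle\ell,q\rangle\le\sum_{e\in p^*}\ell_e$, the conditional expected regret of the step is at most

$$\sum_eq_e(c_e-\ell_e)+\sum_{e\in p^*}(\ell_e-c_e).\tag{7}$$

Consider the second sum. If $\ell_e>c_e$, then $q_e>0$, and (6) and Lemma A.3 give $0<\ell_e-c_e\le Q_e-\lambda/(2\sqrt{q_e})$. Hence $4q_eQ_e^2>\lambda^2$, and

$$\ell_e-c_e\le Q_e\le4q_eQ_e^3/\lambda^2.$$

For the first sum, take an edge with $q_e>0$ and put $\Delta_e=24\lambda+P_e+Q_e+\lambda/\sqrt{q_e}$. By (6) and Lemma A.3,

$$c_e-\ell_e\le4\varepsilon_e+\Delta_e,\qquad\min(c_e,v_e)-\ell_e\le\Delta_e.$$

Suppose $e$ is not heavy, so that $v_e>0$. If $c_e\le v_e$, then $c_e-\ell_e\le\Delta_e$. If $c_e>v_e$, then $\Delta_e\ge v_e/2\ge\varepsilon_e/2$, so $c_e-\ell_e\le9\Delta_e$. In every case,

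$$c_e-\ell_e\le4\varepsilon_e\mathbf 1[e\text{ heavy}]+9\Delta_e.$$

Now use $Q_e\le\lambda+Q_e^3/\lambda^2$ and $q_e\le\sqrt{q_e}$. The expression (7) is at most a constant times

$$\lambda S+H+\sum_eq_e\big(P_e+Q_e^3/\lambda^2\big).$$

The variables $P_e$ and $Q_e$ are determined before the path is drawn. Under the expectation we may therefore replace $q_e$ by $\mathbf 1[e\in p_t]$. Summing over $t$ and applying Lemmas A.1 and A.3 proves the claim, since $m/d=n$. □

It remains to bound $S$ and $H$. This is where the class of the graph matters.

**Lemma A.5.** *Every graph has $S\le n\sqrt d$. A simple graph has $S\le n\sqrt{\Lambda+1}$.*

*Proof.* The first bound follows from $\sum_eq_e\le n$ and Cauchy–Schwarz.

For the second, order the vertices topologically for the support of $q$. For each edge $e$ of the support, let $\delta_e\ge1$ be the difference between the positions of its endpoints. Decomposing $q$ into paths shows that $\sum_eq_e\delta_e\le n$. In a simple graph, at most $n$ edges share any value of $\delta_e$. Hence

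$$\sum_e\frac1{\delta_e}\le n\sum_{1\le\delta\le d}\frac1\delta+\frac md\le n(\Lambda+1).$$

Cauchy–Schwarz completes the proof. □

The next two lemmas show that a shortest path has few long edges outside a small set, which is fixed in advance.

**Lemma A.6.** *Let $G$ be two-way and $D\ge1$. There is a set $F$ of at most $nD$ edges with the following property. For every $\ell\in[0,1]^E$, a simple $\ell$-shortest path has at most $6nD^{-1/3}$ edges $e\notin F$ with $\ell_e\ge D^{-2/3}/2$.*

*Proof.* Let $F$ consist of the edges whose tail has fewer than $D$ neighbors. Put $y=D^{-2/3}/2$. Fix a vertex $w$, and consider the counted edges whose tail is adjacent to $w$. The first and last of these tails are at distance at most $2$, via $w$. Subpaths of shortest paths are shortest, so there are at most $2/y+1\le3/y$ such edges. Each counted edge arises for at least $D$ choices of $w$. Their number is therefore at most $3n/(Dy)$. □

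**Lemma A.7.** *Let $G$ be simple and $D\ge1$. In polynomial time one can find a set $F$ of at most $4nD$ edges with the following property. For every $\ell\in[0,1]^E$, a simple $\ell$-shortest path has $O(nD^{-1/4}\log n)$ edges $e\notin F$ with $\ell_e\ge D^{-1/2}/2$.*

*Proof.* Put $y=D^{-1/2}/2$ and $h=D^{3/4}$. We arrange the vertices in a row of slots and partition them into *clusters*, each occupying consecutive slots. Balls are taken with respect to the number of edges. The *boundary* of an out-ball or in-ball is the set of vertices added when its radius grows by one.

*The arrangement.* A recursive call receives a set $W$ and an interval of $|W|$ slots. The first call has $W=V$. If $|W|=1$, then $W$ is a cluster. Otherwise set $U=W$. While $|U|>|W|/2$, look for an out-ball or in-ball $B$ of $G[U]$ with boundary $\partial B$ such that

$$|B|\le|U|/2,\qquad|\partial B|\le h|B|/|W|.$$

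If there is none, stop. If there is one, do the following.

1. Give $B$ the rightmost free slots if it is an out-ball, and the leftmost free slots if it is an in-ball. Recurse on $B$.
2. Give $\partial B$ the leftmost remaining slots. Its vertices become singleton clusters, called the *separators* of this call.
3. Delete $B\cup\partial B$ from $U$.

At the end, $U$ takes the remaining slots. It becomes a cluster if $|U|>|W|/2$. Otherwise we recurse on it, unless it is empty. Each call has at most $h$ separators. Sizes at least halve in the recursion, so each vertex belongs to $O(\log n)$ calls.

*Clusters have small diameter.* Let $C$ be a nonsingleton cluster, created by the call on $W$. Any ball of $G[C]$ with at most $|C|/2$ vertices grows by a factor of more than $1+h/|W|$ when its radius increases. Also $|W|<2|C|$. So at some radius $O((1+|C|/h)\log n)$, all out-balls and in-balls contain more than half of $C$, and they intersect pairwise. Since $\ell\le1$, the $\ell$-distance from any vertex of $C$ to any other is $O((1+|C|/h)\log n)$.

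*Simple paths move little.* Define the *position* of a vertex to be the first slot of its cluster. Take an edge between different clusters, and let $W$ be the deepest call containing both endpoints. Suppose neither endpoint is a separator of that call. Then, at some iteration, one endpoint was in the chosen ball $B$ and the other was in $U\setminus(B\cup\partial B)$. If $B$ is an out-ball, the edge must enter $B$. If $B$ is an in-ball, the edge must leave $B$. In both cases it points to the right.

So every edge pointing left touches a separator of some call $W$ that contains both endpoints, and it moves by at most $|W|$. A simple path has at most two edges at each vertex. Its total leftward movement is therefore at most $\sum_W2h|W|=O(nh\log n)$. Its rightward movement exceeds its leftward movement by at most $n$. Hence it has $O((nh/D)\log n)$ edges that change the position by more than $D$.

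*The set $F$.* Call a cluster *large* if it has more than $D$ vertices. Let $F$ consist of the edges that touch no large cluster and change the position by at most $D$. The slots of their endpoints differ by at most $2D$. Since $G$ is simple, $|F|\le4nD$.

It remains to count the edges of length at least $y$ that touch a large cluster $C$. On a shortest path, all but two of them lie between the first and last visits to $C$. By the diameter bound, their number is $O(y^{-1}(1+|C|/h)\log n)$. There are at most $n/D$ large clusters. The total count is thus at most a constant times

$$\Big(\frac{nh}D+\frac n{Dy}+\frac n{hy}\Big)\log n\lesssim nD^{-1/4}\log n.\qquad\square$$

These sets determine the ranks used by the algorithm. Put $\Gamma=\log n$ in the simple case and $\Gamma=1$ in the two-way case.

**Lemma A.8.** *In polynomial time one can assign ranks $D_e\in\{1,2,4,\dots\}\cap[1,d]$ with two properties. There are $O(nD)$ edges of rank $D$. For every $\ell\in[0,1]^E$, a simple $\ell$-shortest path has $O(\Gamma nD^{-\theta})$ heavy edges of rank $D$.*

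*Proof.* Let $F_1=\emptyset$. For each power of two $D\in[2,d]$, let $F_D$ be the set from Lemma A.6 or Lemma A.7, according to the class. Let $D_e$ be the largest $D$ with $e\notin F_D$.

If $2D\le d$, then all edges of rank $D$ lie in $F_{2D}$. If $2D>d$, then there are at most $m<2nD$ edges in all. This gives the first property. The second is trivial for $D=1$. For $D\ge2$ it follows from the two lemmas, since $v_e=D_e^{-2\theta}$. □

The last lemma concerns the running time.

**Lemma A.9.** *Each step uses $O(m(T/\beta^2)^{2/3})$ arithmetic operations, plus the computation and decomposition of one minimum-cost flow.*

*Proof.* By (2), each weight $W_h^\pm$ is a product over grid indices $i$ of a factor that depends only on the sign and on $(i,k_i)$. We store these $O(g^{-2})$ factors. A forward and a backward pass with prefix sums compute the total weight of the staircases taking each possible value at $x$. This takes $O(g^{-2})$ operations.

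Both sides of (1) are piecewise linear in $z$, with breakpoints at multiples of $g$. So (1) can be solved in $O(g^{-2})$ further operations. Summing over $g\ge\lambda$ gives $O(\lambda^{-2})=O((T/\beta^2)^{2/3})$ for each edge that has scales. The buckets cost less than this. Finally, the objective in line 2 has $O(\log(2+1/\lambda))$ linear pieces per edge. □

We now assemble the pieces.

*Proof of Theorem 1.1.* Since $\beta^{-4}\le T$, Lemmas A.8 and A.9 give polynomial running time. For the regret, we bound the four terms of Lemma A.4 after dividing each by $(\beta T)^{2/3}$.

Suppose first that parallel edges are allowed. Then $S\le n\sqrt d$, $H\le n(\beta^2d/T)^{1/3}$ and $v_e=0$. The four terms are at most $nd^{1/3}$, $nd^{1/3}$, $\Lambda nd^{1/3}$ and $nd^{1/3}$.

Now let $G$ be simple or two-way. Put $\alpha=(1-2\theta)/3$, which is $1/6$ or $1/9$ respectively. Sums over $D$ run over powers of two up to $d$, so they are geometric. By Lemmas A.5 and A.8, the four terms are bounded, up to constants, as follows:

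$$\begin{aligned}
T\lambda S:&\qquad\sqrt\Lambda\,d^\alpha\cdot n\sqrt\Lambda=\Lambda nd^\alpha,\\
TH:&\qquad\sum_D\Gamma nD^{-\theta}\cdot D^{(1+\theta)/3}\lesssim\Gamma nd^\alpha,\\
\Lambda\beta^2\sum_e\varepsilon_e^{-2}:&\qquad\Lambda\sum_DnD\cdot D^{-2(1+\theta)/3}\lesssim\Lambda nd^\alpha,\\
\frac{\beta^2}{\lambda^2}\Big(n+\Lambda^2\sum_ev_e\Big):&\qquad\frac1{\Lambda d^{2\alpha}}\Big(n+\Lambda^2\sum_DnD^{3\alpha}\Big)\lesssim\Lambda nd^\alpha.
\end{aligned}$$

Thus $R_T\lesssim(\Lambda+\Gamma)\,nd^\alpha(\beta T)^{2/3}\lesssim\Phi\,(\beta T)^{2/3}$. In the original units, the factor $(\beta T)^{2/3}$ becomes $LX(bT)^{2/3}=(\beta^2LX)^{1/3}T^{2/3}$. □

*Proof of Corollary 1.3.* We work in the original units. Let $X_0=\max(1,\beta/L)$. Maintain the smallest $\hat X\in\{X_0,2X_0,4X_0,\dots\}$ that bounds all flows announced so far. Use $L\hat X\ge\beta$ as the noise parameter, so that $\mu=1$.

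While $\hat X$ is unchanged, run fresh copies of Algorithm 1 with horizons $\lceil d^\kappa\rceil2^j$ for $j=0,1,\dots$. Restart this schedule whenever $\hat X$ changes. The regret of each step is nonnegative, so Theorem 1.1 also bounds a run that is cut short.

If $T\ge d^\kappa$, all horizons used by time $T$ are $O(T)$. Each value of $\hat X$ therefore contributes $O(\Phi L\hat XT^{2/3})$. The possible values of $\hat X$ are geometric and at most $2\max(X,X_0)$. Their contributions sum to $O(\Phi(\beta+LX)T^{2/3})$.

Finally, if $T<d$, the trivial bound $R_T\le nLXT\le nd^{1/3}LXT^{2/3}$ gives the claim for the first row of the table. □
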